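# The Statistical Limits of Controlling Implicit Regularization via Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

On separable data, mirror descent with the logistic or exponential loss converges to a maximum-margin classifier whose geometry is set by the potential. We ask how much generalization this freedom can buy. For Gaussian features and a sparse or low-rank teacher, we determine the smallest worst-case error attainable over *all* convex potentials. With $n$ noiseless examples in dimension $d$ and a teacher with $k$ degrees of freedom, it is of order
$$\min\Big\{\frac dn,\ \sqrt{\frac kd}+\Big(\frac kn\Big)^{2/3}\Big\}.$$
This is sharp up to constants for low-rank teachers, and for sparse teachers when $d\ge n^2$. For sparse teachers in smaller dimension it is sharp up to logarithms. In high dimension, the best potential therefore squares the rate $(k/n)^{1/3}$ of the maximum $\ell_1$-margin classifier, but no potential reaches the optimal rate $k/n$. We also find the exact rate under probit label noise. One explicit potential for each structure attains these rates without knowing $k$, $n$ or the noise level. Finally, the barrier comes from the tail of the loss: with a slowly decaying polynomial tail, the limit of mirror descent attains $k/n$ on noiseless data.

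## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. For linear classification this choice is now well understood. Gradient descent selects the maximum $\ell_2$-margin direction (Soudry et al., 2018). Sun, Gatmiry, Ahn and Azizan (2023) showed that mirror descent (MD) with a homogeneous potential selects the maximum-margin direction for the norm induced by that potential. Essentially any norm can thus be installed as the implicit regularizer.

The reason to control the regularizer is to generalize better. Sun et al. (2023) observed that test accuracy depends on the potential, and their first open problem asks for a theory of which potentials generalize better, and when. In linear regression, compressed sensing gives a clean answer. If a sparse or low-rank teacher has $k$ degrees of freedom, the right norm recovers it exactly from about $k$ noiseless examples. One might expect that in classification the right norm likewise gives the best possible error, which is about $k/n$.

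The natural candidate fails. For sparse teachers, the maximum $\ell_1$-margin classifier has error about $(k/n)^{1/3}$ (Stojanovic et al., 2022). This leaves open whether the fault lies with the $\ell_1$-norm or with margin maximization itself. To decide, one has to optimize over all potentials, including those that are non-separable, asymmetric, or tuned to the sample size.

We carry out this optimization, and find that both are at fault. A better potential raises the exponent from $1/3$ to $2/3$, and no convex potential raises it further. The remaining gap can be closed by changing the loss. Table 1 gives a summary.

**Table 1.** Worst-case error for noiseless $s$-sparse teachers, with $d\ge n^2$ polynomial in $n$ and $k=s\log d$.

| Tail of the loss | Geometry | Error | Reference |
|---|---|---|---|
| exponential | $\ell_1$ | $\tilde\Theta((s/n)^{1/3})$ | Stojanovic et al. (2022) |
| exponential | best convex potential | $\Theta((k/n)^{2/3})$ | **This work** |
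| $t^{-\alpha}$, $\alpha\le 1/2$ | smoothed $\ell_1$ | $O((k/n)^{1/(1+2\alpha)})$ | **This work** |
| best of all methods | | $\tilde\Theta(s/n)$ | Long (1995); Jacques et al. (2013) |

### 1.1 Our contributions

- **The optimal error over all potentials.** In Section 3.1 we determine this error as a function of the sample size, the dimension, the complexity of the teacher and the noise level.
- **A barrier for every convex potential.** The lower bound in Section 3.2 uses only that the potential is convex and uniquely minimized at the origin. It therefore applies to any algorithm whose limit maximizes the margin in a fixed norm.
- **Optimal potentials.** In Section 3.3 we give a condition on a norm that implies the matching upper bound. The infimal convolution of the $\ell_1$ or nuclear norm with the Euclidean norm satisfies it. For $d\ge n^2$, the $\ell_p$-norm with $p\approx1+1/\sqrt{\log d}$ is optimal up to a factor $d^{o(1)}$.
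- **Passing the barrier.** In Section 3.4 we show that a heavy-tailed loss gives error $O(k/n)$ for every norm, where $k$ is the statistical dimension of its descent cone.

### 1.2 Related work

**Implicit regularization in classification.** Margin maximization is known for steepest descent (Gunasekar et al., 2018), homogeneous mirror descent (Sun et al., 2023), mirror flow with potentials that have a horizon function (Pesme et al., 2024), and Adam (Zhang et al., 2024). Ji et al. (2020) showed that polynomially tailed losses lead to other limits. These works identify the limit but do not bound its test error.

**Generalization for a given norm.** Chinot et al. (2022) proved the rate $n^{-1/3}$ for the $\ell_1$-margin, and Stojanovic et al. (2022) showed it to be tight. Donhauser et al. (2022) treated a 1-sparse teacher under a constant amount of label noise, in a more general noise model than ours. They showed that $\ell_p$-margins with $p$ slightly above 1 are optimal up to logarithms in high dimension, and that every interpolator has error $\Omega(\sqrt{n/d})$. The first term of our rate extends that lower bound. Koehler et al. (2021), Kur and Bizeul (2026), and Barzilai and Shamir (2026) study general norms in regression. Our upper bound follows the scheme of Koehler et al. and Donhauser et al.: first bound the optimal norm, then control all interpolators of that norm by Gaussian comparison.

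**Optimizing the regularizer.** When $d$ is proportional to $n$, Salehi et al. (2020) computed the limiting error of generalized margin maximizers. In the same regime, Celentano and Montanari (2022) proved barriers for convex penalties in regression, and Varma and Hassibi (2025) found optimal potentials for regression. To our knowledge, no earlier result determines the best *rate* over all potentials in classification, or separates it polynomially from the minimax rate.

**Other estimators.** A non-convex iteration attains the sparse rate $\tilde O(s/n)$ efficiently (Matsumoto and Mazumdar, 2022), so our barrier is not computational. Our optimal potential combines a structured fit with a Euclidean fit of the residual, an idea found in the hybrid interpolators of Muthukumar et al. (2020). Shamir (2022) showed that many spare Euclidean directions turn a hard margin into a squared hinge loss. The limit in Section 3.4 is a non-Euclidean form of distance-weighted discrimination (Marron et al., 2007).

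## 2 Background

### 2.1 Problem setting

A teacher is a unit vector $\theta$ in a known class $T\subset\mathbb R^d$. We observe $n$ independent examples
$$x_i\sim N(0,I_d),\qquad y_i=\operatorname{sign}(\langle x_i,\theta\rangle+\sigma\xi_i),\qquad \xi_i\sim N(0,1),$$
with noise level $\sigma\in[0,1]$. Let $A$ be the matrix with rows $y_ix_i^\top$. The error of $w\ne0$ is the angle $\angle(w,\theta)$. It equals $\pi$ times the probability that $w$ and $\theta$ disagree on a fresh input.

We write $\|\cdot\|$ for the Euclidean norm. Vector inequalities are coordinatewise, and a scalar added to a vector is added to each coordinate. The letters $c,C$ denote positive universal constants that may change between occurrences, and $\lesssim,\asymp$ hide such constants. In each statement, $C_0$ is a sufficiently large universal constant, chosen after all other constants in its proof. We take $n\ge2$ throughout.

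**Definition 1.** A potential $\psi:\mathbb R^d\to\mathbb R$ is *admissible* if it is convex and $\psi(w)>\psi(0)$ for $w\neq0$. Its *max-margin solutions* are the minimizers of
$$\min\{\psi(w):Aw\ge1\}.\tag{1}$$
Let $\mathcal E(\psi,\theta)$ be the infimum of those $\varepsilon$ for which, with probability at least $3/4$, (1) is feasible and all its minimizers have error at most $\varepsilon$. The *optimal error* of $T$ is
$$\mathcal E^*(T)=\inf_{\psi\text{ admissible}}\ \sup_{\theta\in T}\ \mathcal E(\psi,\theta).$$

The potential may depend on $T$, $n$ and $\sigma$, but not on the data.

### 2.2 Preliminaries on implicit regularization

For a convex, strictly decreasing loss $\ell$ with infimum zero, let $L(w)=\frac1n\sum_i\ell((Aw)_i)$. Mirror descent is the iteration $\nabla\psi(w_{t+1})=\nabla\psi(w_t)-\eta\nabla L(w_t)$. The *regularized direction* of a norm $N$ is
$$\lim_{B\to\infty}B^{-1}\arg\min_{N(w)\le B}L(w).$$

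**Theorem 2 (Sun et al., 2023).** *Let the data be separable, and let $\psi=N^\beta$ be smooth and strictly convex, where $N$ is a norm and $\beta>1$. If the regularized direction exists, MD with a sufficiently small step size converges to it in direction. If $\ell$ has an exponential tail, the regularized direction exists and is the direction of the solution of (1).*

Our results concern these limits, and Theorem 2 is used only to interpret them. The next lemma lets us pass from non-smooth norms to potentials for MD.

**Lemma 3.** *For every norm $N$ there is a norm $N'$ with $N\le N'\le(1+1/n)N$ whose square is strongly convex and smooth away from the origin.*

### 2.3 Preliminaries on Gaussian comparison

Put $z=A\theta$, and decompose each vector as $w=a\theta+v$ with $v\perp\theta$. The labels are independent of the components of the inputs orthogonal to $\theta$. We may therefore write
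$$Aw=az+Gv,$$
where $G$ is a standard Gaussian $n\times d$ matrix independent of $z$. The law of $z$ does not depend on $\theta$.

Let $g\sim N(0,I_d)$ and $h\sim N(0,I_n)$ be independent of each other and of $z$. Define
$$F(a,t)=\|(1-az-th)_+\|,\qquad f(\mu,r)=\|(\mu-z-rh)_+\|.$$
Thus $F(a,t)=af(1/a,t/a)$ for $a>0$. We think of $\mu=1/a$ as the normalized margin of $w$, and of $r=\|v\|/a$ as its error.

The following is a standard consequence of the Gaussian min-max theorems (Gordon, 1988; Thrampoulidis et al., 2015).

**Lemma 4.** *Condition on $z$, and let $K\subset\mathbb R^d$, possibly depending on $z$.*

*(i) If $K$ is a countable union of compact sets, then*
$$\mathbb P(\exists w\in K:Aw\ge1)\le2\,\mathbb P\big(\exists w\in K:\langle g,v\rangle_+\ge F(a,\|v\|)\big).$$

*(ii) If $K$ is compact and convex, then*
$$\mathbb P(\text{no }w\in K\text{ has }Aw>1)\le2\,\mathbb P\big(\text{no }w\in K\text{ has }\langle g,v\rangle>F(a,\|v\|)\big).$$

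The next lemma describes $f$ to second order in $r$.

**Lemma 5.** *Let $\lambda=C\sqrt{\log n}$ and $\tau=C(\log n)/n$. There is an event $\Omega$, depending on $(z,h)$ and of probability at least $1-C/n$, on which $\|z\|\le2\sqrt n$ and the following hold. For all $\mu,r\ge0$, with $b=\mu+\sigma+r$ and $\bar b=\max(b,\tau)$:*

- **(F1)** $f(\mu,r)^2\le Cn\bar b^3$.
- **(F2)** $f(\mu,r)\ge f(\mu,0)-\lambda r$.
- **(F3)** $f(\mu,r)^2\le(f(\mu,0)+\lambda r)^2+Cn\bar b\,r^2$.
- **(F4)** *If $b\ge\tau$, then* $f(\mu,r)^2\ge f(\mu,0)^2-2\lambda rf(\mu,0)+cn\min(b,1)\,r^2$.
- **(F5)** *If $b\ge\tau$, then* $f(\mu,r)^2\ge cnb^2\min(b,1)$.

*Moreover, for all $a\in\mathbb R$, $t\ge0$ and $x\in[\tau,c]$:*

- **(F6)** *If $F(a,t)\le(1+t)\sqrt{nx}$, then $a>0$ and $(1+t)/a\le Cx$.*

Lemmas 3–5 are proved in Appendix A.

## 3 Generalization of the Best Potential

### 3.1 Main theoretical result

Define
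$$R(k)=\sqrt{\frac{n\gamma^3}{d}}+\sqrt{\frac{k\gamma}{n}},\qquad\text{where }\ \gamma=\sigma+\min\Big\{\Big(\frac kn\Big)^{1/3},\frac dn\Big\}.$$

**Theorem 6.** *Let $\sigma\le\min(1,d/n)/C_0$.*

*(a) Let $d=m^2$, and let $T$ be the set of $m\times m$ matrices of rank at most $s\le m$ and unit Frobenius norm. Put $k=sm$. If $C_0\log n\le k\le n/C_0$, then*
$$\mathcal E^*(T)\asymp R(k).$$

*(b) Let $T$ be the set of $s$-sparse unit vectors, and suppose $k=s\log d\le n/C_0$. If $d\ge n^2$ and $s\ge C_0$, then*
$$\mathcal E^*(T)\asymp R(k)\asymp\Big(\frac kn\Big)^{2/3}+\sqrt{\frac{\sigma k}{n}}.$$
*For every $d\ge s\ge C_0\log n$, we have $R(s)\lesssim\mathcal E^*(T)\lesssim R(k)$.*

*The upper bounds hold with probability $1-C/n$ for the norm*
$$N(w)=\min_{e}\big\{N_0(w-e)+\sqrt d\,\|e\|\big\},\tag{2}$$
*where $N_0=4\sqrt m\,\|\cdot\|_{\rm nuc}$ in (a) and $N_0=\sqrt{2\log(4d)}\,\|\cdot\|_1$ in (b). They also hold for the smooth norm given by Lemma 3.*

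For $\sigma=0$ we have $R(k)\asymp\min\{d/n,\sqrt{k/d}+(k/n)^{2/3}\}$, which has three regimes.

- For $d\lesssim k^{1/3}n^{2/3}$, the rate is $d/n$. Every separating classifier achieves this, so no potential improves on the rate of gradient descent.
- For $k^{1/3}n^{2/3}\lesssim d\lesssim k^{-1/3}n^{4/3}$, the rate is $\sqrt{k/d}$. It improves as the dimension grows.
- For larger $d$, the rate stays at $(k/n)^{2/3}$.

In particular, double descent survives optimal tuning of the potential. At the other extreme, let $\sigma$ be a small constant and $d\ge n^2$. Then (2) fits a constant fraction of wrong labels and still has the usual noisy rate $\sqrt{k/n}$, with no extra logarithm.

We next explain informally where the exponent $2/3$ comes from. By Lemmas 4 and 5, raising the margin of $\theta$ to $\mu$ requires a perturbation $v$ with $\langle g,v\rangle\approx\sqrt{n\mu^3}$.

*Convexity forces a wide margin.* A potential that favors every teacher also favors averages of teachers. An average of many orthogonal teachers is short, yet it can have correlation $\sqrt k$ with $g$. Adding it to $\theta$ buys a margin $\mu\approx(k/n)^{1/3}$, far above the teacher's own margin of about $1/n$.

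*A wide margin blurs the teacher.* At margin $\mu$, turning the classifier by an angle $\rho$ increases $f$ by only about $\rho^2\sqrt{n/\mu}$. Turning it toward the luckiest nearby teacher increases $\langle g,v\rangle$ by about $\rho\sqrt k$. The two balance at $\rho\approx\sqrt{k\mu/n}\approx(k/n)^{2/3}$.

Theorem 6 is deduced in Appendix D from the general results of the next two subsections.

### 3.2 A lower bound for every convex potential

The argument above needs many orthogonal teachers, and many teachers close to each of them.

**Definition 7.** A class $T$ is *$(k,M)$-rich* if there are sets $T_1,\dots,T_M$ of unit vectors, called *centers*, such that:

- the sets $T_j$ lie in mutually orthogonal subspaces;
- each $T_j$ consists of $\lceil e^k\rceil$ points at pairwise distance at least $1/2$;
- for every center $\vartheta$ and every $\rho\in(0,1]$, there are $\lceil e^k\rceil$ points of $T$ within distance $\rho$ of $\vartheta$ and at pairwise distance at least $\rho/4$.

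**Theorem 8.** *Let $T$ be $(k,M)$-rich with $C_0\log n\le k\le n/C_0$, and let $\sigma\le\min(1,d/n)$. Put $\gamma=\sigma+\min\{(k/n)^{1/3},kM/n\}$. For every admissible $\psi$ there is a teacher $\theta\in T$ such that, with probability at least $1/2$, no solution $\hat w$ of (1) satisfies*
$$\angle(\hat w,\theta)\le c\Big(\sqrt{\frac{n\gamma^3}{d}}+\sqrt{\frac{k\gamma}{n}}\Big).$$

The difficulty is that $\psi$ is arbitrary, so the optimal value of (1) cannot be computed for any teacher. Instead, we compare teachers with one another. We pick the teacher whose optimal value is typically the largest. The sublevel set of $\psi$ at that value contains good solutions for all the other teachers. From those solutions we build a strictly better one for the chosen teacher, which is a contradiction.

The step that combines the other teachers is modeled on the growth inequality in Talagrand's proof of the majorizing measure theorem (Talagrand, 2005). The full proof is in Appendix B.

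### 3.3 Potentials that attain the lower bound

A good norm should charge a perturbation $v$ about as much as the benefit $\langle g,v\rangle$ that it brings. It should also offer this benefit through a perturbation of small Euclidean length. We write $|(a,t)|_p=(|a|^p+|t|^p)^{1/p}$.

**Definition 9.** A norm $N$ is *$(k,D)$-balanced at $\theta$* if $\nu:=N(\theta)\le\sqrt k$ and, for some $p\in[1,2]$, each of the following holds with probability at least $1/4$ over $g$.

- **(B1)** For all $a\in\mathbb R$ and $v\perp\theta$, $\ N(a\theta+v)\ge|(a\nu,\langle g,v\rangle)|_p-\sqrt k\,\|v\|$.
- **(B2)** There is a unit vector $e\perp\theta$ with $\langle g,e\rangle\ge\sqrt D$ such that, for all $a,t\ge0$, $\ N(a\theta+te)\le|(a\nu,t\langle g,e\rangle)|_p+\sqrt k\,t$.

**Theorem 10.** *Let $N$ be $(k,D)$-balanced at $\theta$ with $k\ge C_0\log n$. Suppose that $\gamma:=\sigma+(k/n)^{1/3}\le\min(1,D/n)/C_0$. With probability at least $1-C/n$ the data are separable, and every $w$ with $Aw\ge1$ and $N(w)\le(1+1/n)\min\{N(w'):Aw'\ge1\}$ satisfies*
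$$\angle(w,\theta)\le C\Big(\sqrt{\frac{n\gamma^3}{D}}+\sqrt{\frac{k\gamma}{n}}\Big).$$

**Proposition 11.** *Let $d\ge C_0$.*

*(a) Let $N_0$ be a norm whose dual satisfies $\mathbb P(N_0^*(g)\le1)\ge1/2$. Suppose that, for some $L_0\le\sqrt d/2$,*
$$N_0(\theta+v)\ge N_0(\theta)+N_0(v)-L_0\|v\|\quad\text{for all }v.\tag{3}$$
*Then the norm (2) is $((4L_0+6)^2,\,d/4)$-balanced at $\theta$.*

*(b) Let $\theta$ be $s$-sparse with $s\le d/2$, let $2\le q\le\frac12\log d$, and let $p=q/(q-1)$. Then a multiple of $\|\cdot\|_p$ is $(Cqd^{2/q}s,\ de^{-5q})$-balanced at $\theta$.*

Condition (3) is a form of decomposability (Negahban et al., 2012). When $d$ is too small for Theorem 10, we use a bound that does not involve the potential. It is well known for $\sigma=0$.

**Lemma 12.** *If $d\ge C_0\log n$ and $\sigma\le\min(1,d/n)/C_0$, then with probability at least $1-C/n$ the data are separable and every $w$ with $Aw\ge1$ has error at most $Cd/n$.*

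Proposition 11(b) covers the coordinatewise algorithm $p$-GD of Sun et al. (2023), which is MD with $\psi=\frac1p\|\cdot\|_p^p$.

**Corollary 13.** *Let $\theta$ be $s$-sparse, $d\ge n^2$ and $\sigma\le1/C_0$. Let $q=\sqrt{\log d}$ and $p=q/(q-1)$. With probability at least $1-C/n$, the maximum $\ell_p$-margin classifier has error at most*
$$e^{C\sqrt{\log d}}\Big((s/n)^{2/3}+\sqrt{\sigma s/n}\Big).$$

For $d$ polynomial in $n$, the prefactor is $n^{o(1)}$. So even without label noise, a value of $p$ slightly above 1 is polynomially better than $p=1$. The proofs for this subsection are in Appendix C.

### 3.4 Passing the barrier with a heavy-tailed loss

Suppose that $\ell(t)=t^{-\alpha}$ for $t\ge1$ and that the data are separable. On a large enough ball, the minimizer of $L$ has all margins above 1. Hence the regularized direction of a strictly convex norm exists, and it is the minimizer over the unit ball of
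$$S(w)=\sum_{i=1}^n(Aw)_i^{-\alpha},$$
where $S(w)=\infty$ unless $Aw>0$.

The *descent cone* $\mathcal C$ of $N$ at $\theta$ is the closed cone generated by $\{w-\theta:N(w)\le N(\theta)\}$. Its *statistical dimension* is $\mathbb E\|\Pi_{\mathcal C}g\|^2$, where $\Pi_{\mathcal C}$ is the Euclidean projection. This is the sample size at which minimum-norm interpolation begins to recover $\theta$ in noiseless regression (Amelunxen et al., 2014).

**Theorem 14.** *Let $\sigma=0$ and $\alpha\in(0,1/2]$. Let the descent cone of a norm $N$ at $\theta$ have statistical dimension at most $k$, where $C_0\log n\le k\le n/C_0$. Let $N'$ be any norm with $N\le N'\le(1+1/n)N$. With probability at least $9/10$, every minimizer $\hat w$ of $S$ over the unit ball of $N'$ satisfies*
$$\angle(\hat w,\theta)\le C(k/n)^{1/(1+2\alpha)}.$$
*In particular, $\alpha=1/\log n$ gives error $O(k/n)$.*

The statistical dimension is $O(s\log d)$ for the $\ell_1$-norm at an $s$-sparse vector, and $O(sm)$ for the nuclear norm at a matrix of rank $s$ (Amelunxen et al., 2014). Every learner has worst-case error $\Omega(j/n)$ on the unit sphere of a $j$-dimensional subspace (Long, 1995). The rate in Theorem 14 is thus optimal for low-rank teachers, and optimal up to $\log d$ for sparse ones. The proof is in Appendix E.

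## 4 Conclusion and Future Work

For sparse and low-rank Gaussian classification, we have determined how well mirror descent can generalize when its potential is chosen optimally. With an exponentially tailed loss, the best high-dimensional rate is $(k/n)^{2/3}$, and an explicit potential attains it. Reaching $k/n$ requires changing the loss as well. Three questions remain open.

- Our proofs use Gaussian features. Do the rates hold for other distributions?
- Does the barrier also apply to early-stopped iterates under the logistic loss?
- Deep networks induce non-convex regularizers, to which Theorem 8 does not apply. Can gradient descent on such a network provably outperform every convex potential on these classes?

## Appendix A. Proofs for Section 2

We may assume throughout that $n$ is large, since otherwise every statement is vacuous. We use three standard facts (Ledoux and Talagrand, 1991).

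- *Concentration.* A 1-Lipschitz function of $g$ exceeds its mean by $t$ with probability at most $e^{-t^2/2}$.
- *Isoperimetry.* If $\mathbb P(g\in E)\ge1/100$, then $\mathbb P(\operatorname{dist}(g,E)>t+3)\le e^{-t^2/2}$.
- *Sudakov's inequality.* If the points of a finite set $P$ are pairwise at least $\rho$ apart, then $\mathbb E\max_{u\in P}\langle g,u\rangle\ge c\rho\sqrt{\log|P|}$.

### A.1 Proof of Lemma 3

Let $\{u_j\}$ be a fine finite net of the dual unit ball. For a large integer $J$ and a small $\delta>0$, the function
$$\Big(\sum_j\langle u_j,w\rangle^{2J}\Big)^{1/J}+\delta\|w\|^2$$
is a squared norm that is strongly convex and smooth away from the origin. Its ratio to $N^2$ can be made uniformly close to 1. Rescale it to obtain $N'^2$. ∎

### A.2 Proof of Lemma 4

We recall the theorem of Thrampoulidis et al. (2015). For compact sets $U,Z$ and a continuous function $\chi$, let
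$$\Phi=\max_{u\in U}\min_{\zeta\in Z}\ \langle\zeta,Gu\rangle+\chi(u,\zeta),$$
$$\phi=\max_{u\in U}\min_{\zeta\in Z}\ \|\zeta\|\langle g,u\rangle+\|u\|\langle h,\zeta\rangle+\chi(u,\zeta).$$
Then $\mathbb P(\Phi>t)\le2\mathbb P(\phi\ge t)$. If $U,Z$ are convex and $\chi$ is concave–convex, then also $\mathbb P(\Phi<t)\le2\mathbb P(\phi\le t)$.

Let $K$ be compact. Take $Z$ to be the probability simplex, $U=\{v+\epsilon a\theta:a\theta+v\in K\}$, and $\chi=\langle\zeta,az-1\rangle$. Let $\epsilon\downarrow0$ and then $t\to0$. We obtain
$$\mathbb P(\Phi\ge0)\le2\mathbb P(\phi\ge0)\quad\text{and, for convex }K,\quad\mathbb P(\Phi\le0)\le2\mathbb P(\phi\le0),$$
where now
$$\Phi=\max_{w\in K}\min_i\,(Aw-1)_i,\qquad\phi=\max_{w\in K}\min_{\zeta\in Z}\ \|\zeta\|\langle g,v\rangle-\langle\zeta,1-az-\|v\|h\rangle.$$

Suppose $\phi\ge0$, and let $w$ attain the maximum. Either $F(a,\|v\|)=0$, or we can take $\zeta$ proportional to $(1-az-\|v\|h)_+$ and get $\langle g,v\rangle\ge F(a,\|v\|)$. This proves (i) for compact sets, and increasing unions give the general case.

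If some $w\in K$ has $\langle g,v\rangle>F(a,\|v\|)$, then $\phi>0$ by Cauchy–Schwarz. This proves (ii). ∎

### A.3 Proof of Lemma 5

The $z_i$ are independent and $|z_i|$ is half-normal. For $\sigma>0$, the density of $z_i$ at $t$ is $\sqrt{2/\pi}\,e^{-t^2/2}\,\mathbb P(\xi_i\le t/\sigma)$. It is at most 1 everywhere, at most $e^{-t^2/(2\sigma^2)}$ for $t<0$, and at least $c$ on $[-\sigma,0]$. For $\sigma=0$ we have $z_i\ge0$.

We let $\Omega$ be the event that $\|z\|\le2\sqrt n$ and that the following three estimates hold.

*Linear terms.* Order the indices so that $z$ is increasing. Each vector $(\mu-z)_+$ then lies in the cone of non-increasing sequences, whose statistical dimension is $\sum_{j\le n}1/j$ (Amelunxen et al., 2014). By concentration, with probability $1-2/n$,
$$|\langle h,(\mu-z)_+\rangle|\le\lambda f(\mu,0)\quad\text{for all }\mu.\tag{4}$$

*Upper counts.* For $x\ge\max(\sigma,\tau)$, put
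$$Y_i(x)=\big(1+h_i^2+(-z_i)_+^2/x^2\big)\,\mathbf 1\{z_i\le x(1+|h_i|)\}.$$
The density bounds give $\mathbb Ee^{Y_i(x)/4}\le1+Cx$. So $\sum_iY_i(x)\le Cnx$ except with probability $e^{-nx}$. Take a union bound over $x=2^j\max(\sigma,\tau)$, and use $Y_i(x)\le4Y_i(x')$ for $x\le x'\le2x$. With probability $1-C/n$,
$$\sum_iY_i(x)\le Cnx\quad\text{for all }x\ge\max(\sigma,\tau).\tag{5}$$

*Lower counts.* By Chernoff's bound and a dyadic union bound, the following hold with probability $1-C/n$. Among the indices with $h_i\le-1$:

- at least $cn$ have $z_i\ge0$;
- for every $x\ge\tau$, at least $cn\min(x,1)$ have $z_i\le x/8$;
- if $\sigma\ge\tau/2$, at least $cn\sigma$ have $z_i\le-\sigma/4$.

Let $b=\mu+\sigma+r\ge\tau$. Use the third count if $\sigma\ge b/2$, and the second with $x=b$ otherwise. In both cases, at least $cn\min(b,1)$ indices satisfy
$$h_i\le-1\quad\text{and}\quad\mu+r/2-z_i\ge b/8.\tag{6}$$

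Now work on $\Omega$. Since $(\mu-z_i-rh_i)_+^2\le3\bar b^2Y_i(\bar b)$, (5) gives (F1). Taking the inner product of $\mu-z-rh$ with $(\mu-z)_+$ and using (4) gives (F2). The indices in (6) give (F5).

For (F3) and (F4), put $x_i=\mu-z_i$ and $t_i=-rh_i$. Then
$$f(\mu,r)^2=f(\mu,0)^2-2r\langle h,(\mu-z)_+\rangle+\sum_iB_i,\qquad B_i=2\int_0^{t_i}(t_i-u)\mathbf 1\{x_i+u>0\}\,du.$$
We have $0\le B_i\le r^2Y_i(\bar b)$ for all $i$, and $B_i\ge r^2/4$ for the indices in (6). Together with (4) and (5), this gives both bounds.

It remains to prove (F6). If $a\le0$, the first count gives $F(a,t)\ge c(1+t)\sqrt n$, which contradicts the hypothesis for small $x$. So $a>0$. Put $y=(1+t)/a$. If $y\ge\tau$, then (F5) gives $F(a,t)\ge c(1+t)\sqrt{n\min(y,1)}$. Hence $\min(y,1)\le Cx<1$. If $y<\tau$, then $y\le x$ already. ∎

## Appendix B. Proof of Theorem 8

### B.1 Setup

Let $\gamma_1=\min\{(k/n)^{1/3},kM/n\}$, so that $\gamma=\sigma+\gamma_1$. A volume argument gives $kM\le2d$. Hence $k/n\le\gamma_1\le\gamma\le\min(2,3d/n)$.

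Choose small universal constants in the order $1\gg c_1\gg c_2\gg c_3\gg1/C_0$, and set
$$\delta=c_1\gamma,\qquad\rho=c_2\sqrt{k\delta/n},\qquad\varepsilon=c_3\max\big\{\rho,\sqrt{n\delta^3/d}\big\}.$$
Then $\tau\le\delta\le1/16$, $\ 3\rho\le\delta$ and $\varepsilon\le\delta$.

Call $w$ *accurate* for $\theta$ if $w=a(\theta+u)$ with $a>0$, $u\perp\theta$ and $\|u\|\le\varepsilon$. An accurate $w$ is *wide* if $1/a+\sigma\ge\delta$, and *narrow* otherwise. Every $w$ with error at most $\varepsilon/2$ is accurate. It therefore suffices to refute the following statement:

> (H) For every $\theta\in T$, problem (1) has an accurate solution with probability greater than $1/2$.

We use the following construction twice. Let $V\in(\psi(0),\infty]$ be the optimal value of (1). Let $\mathcal S$ be an event of probability at least $2\pi_0$ on which $V<\infty$. Define its *level*
$$t=\inf\{t':\mathbb P(\mathcal S,\,V\le t')\ge\pi_0\}.$$
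Then $\psi(0)<t<\infty$, and the set $K=\{\psi\le t\}$ is compact, convex and contains $0$. Moreover,
$$\mathbb P(\mathcal S,\,V\le t)\ge\pi_0,\qquad\mathbb P(\text{no }w\in K\text{ has }Aw>1)\ge\pi_0.\tag{7}$$
The first bound is right-continuity. For the second, $\mathbb P(\mathcal S,V<t)\le\pi_0$ gives $\mathbb P(V\ge t)\ge\pi_0$. And if some $w\in K$ has $Aw>1$, shrinking it slightly toward $0$ shows that $V<t$.

### B.2 Accurate solutions cannot always be wide

**Claim.** *Under (H), within distance $\rho$ of each center there is a teacher for which (1) has a narrow solution with probability at least $1/4$.*

Suppose the claim fails at some center. Let $P$ be the set of $\lceil e^k\rceil$ teachers near that center given by Definition 7. By (H), each $\theta\in P$ has a wide solution with probability at least $1/4$.

**Case 1: $\varepsilon=c_3\sqrt{n\delta^3/d}$.** Fix $\theta\in P$, and apply Lemma 4(i) to the set of wide vectors. With probability at least $1/8$, some wide vector has $\varepsilon\|g\|\ge f(1/a,\|u\|)$. On $\Omega$, (F5) bounds the right side below by $c\sqrt{n\delta^3}$. So $\|g\|\ge c\sqrt d/c_3$ with probability at least $1/10$, which is false for small $c_3$.

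**Case 2: $\varepsilon=c_3\rho$.**

*Choosing $z$ and the teacher.* The law of $z$ is the same for all teachers. Let $p_\theta(z)$ be the conditional probability of a wide solution. Outside a set of $z$ of probability $C/n$, we have $\mathbb P(\Omega\mid z)\ge0.999$. So there is such a $z$ for which the average of $p_\theta(z)$ over $P$ is at least $1/5$. Fix this $z$ and condition on it for the rest of the case. The set $P'=\{\theta\in P:p_\theta(z)\ge1/10\}$ has at least $e^k/10$ elements.

For $\theta\in P'$, let $t_\theta$ be the level of the event that a wide solution exists, with $\pi_0=1/20$. Let $\theta_0\in P'$ have the largest level, and let $K=\{\psi\le t_{\theta_0}\}$.

*What the other teachers provide.* For $\theta\in P'$, let $K_\theta$ be the set of points of $K$ that are wide for $\theta$. Put
$$X_\theta(g)=\sup_{a(\theta+u)\in K_\theta}\big[\langle g,u\rangle-f(1/a,0)\big].$$
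This is an $\varepsilon$-Lipschitz function of $g$, and it does not involve $h$.

Since $t_\theta\le t_{\theta_0}$, the first bound in (7) shows that, under teacher $\theta$, the set $K_\theta$ contains a feasible point with probability at least $1/20$. By Lemma 4(i), with probability at least $1/40$ some point of $K_\theta$ has $\langle g,u\rangle_+\ge f(1/a,\|u\|)$. On $\Omega$, the right side is positive by (F5), and at least $f(1/a,0)-\lambda\varepsilon$ by (F2). Hence $\mathbb P(X_\theta\ge-\lambda\varepsilon)\ge1/100$.

Apply isoperimetry with $t=2\sqrt k$ and take a union bound. With probability at least $1-2e^{-k}$,
$$X_\theta(g)>-4\varepsilon\sqrt k\quad\text{for all }\theta\in P'.\tag{8}$$

*A better solution for $\theta_0$.* The set $P'$ is $\rho/4$-separated and has diameter at most $2\rho$. By Sudakov's inequality and concentration, with probability at least $0.999$ some $\theta\in P'$ has
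$$\langle g,\theta-\theta_0\rangle\ge c\rho\sqrt k.\tag{9}$$
With probability at least $0.99$, the events (8), (9), $\Omega$ and $|\langle g,\theta_0\rangle|\le4$ all hold. In that case take $\theta$ from (9). By (8), there is $w=a(\theta+u)\in K_\theta$ with $\langle g,u\rangle\ge f(\mu,0)-4\varepsilon\sqrt k$, where $\mu=1/a$.

Decompose $\theta+u=\kappa\theta_0+u'$ with $u'\perp\theta_0$. Then $\|u'\|\le3\rho$, and
$$|1-\kappa|\le\tfrac12\|\theta-\theta_0\|^2+|\langle u,\theta_0-\theta\rangle|\le4\rho^2.$$
Since $u'=(\theta-\theta_0)+u+(1-\kappa)\theta_0$, we get
$$\langle g,u'\rangle\ge f(\mu,0)+(c-4c_3)\rho\sqrt k-16\rho^2.\tag{10}$$

On the other hand, $\mu+\sigma\ge\delta\ge\|u'\|$, and (F5) gives $f(\mu,0)\ge c(\mu+\sigma)\sqrt{n\delta}$. Using (F3) and $\|z\|\le2\sqrt n$,
$$\frac{F(a\kappa,a\|u'\|)}{a}\le f(\mu,\|u'\|)+8\rho^2\sqrt n\le f(\mu,0)+3\lambda\rho+C\rho^2\sqrt{n/\delta}.\tag{11}$$
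The last term equals $Cc_2\rho\sqrt k$, and $\lambda\le C\sqrt{k/C_0}$. By our choice of constants, the right side of (10) exceeds that of (11).

Thus, under teacher $\theta_0$, some $w\in K$ has $\langle g,v\rangle>F$ with probability at least $0.99$. By Lemma 4(ii), the probability that no $w\in K$ has $Aw>1$ is at most $0.02$. This contradicts (7) and proves the claim.

### B.3 Accurate solutions cannot be narrow near every center

For each center $\vartheta$, let $\theta_\vartheta$ be the teacher given by the claim. Narrow vectors exist only if $\sigma<\delta$. So $\gamma\le2\gamma_1$ and $\delta\le2c_1\gamma_1$.

We no longer condition on $z$. For each $\theta_\vartheta$, take the level of the event that a narrow solution exists, with $\pi_0=1/8$. Let $\theta_0$ be the teacher with the largest level, and let $K$ be the corresponding sublevel set.

By (7), the deterministic set $K$ contains a narrow vector for every $\theta_\vartheta$. Such a vector has $a>1/\delta$. Since $K$ is convex and contains $0$, there are deterministic points $p_\vartheta$ and $p_0$ with
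$$p_\vartheta/\delta\in K,\quad\|p_\vartheta-\vartheta\|\le2\delta,\qquad p_0/\delta\in K,\quad\|p_0-\theta_0\|\le\delta.$$

Let $\vartheta_j$ maximize $\langle g,p_\vartheta\rangle$ over $\vartheta\in T_j$, and put $\bar p=\frac1M\sum_jp_{\vartheta_j}$. By orthogonality, $\|\bar p\|\le M^{-1/2}+2\delta$. For each $j$, the points $p_\vartheta$ with $\vartheta\in T_j$ are $1/4$-separated. So $\langle g,\bar p\rangle$ has mean at least $c\sqrt k$ by Sudakov's inequality. It is also a 2-Lipschitz function of $g$. With probability at least $0.99$, therefore, $\Omega$ holds and
$$\langle g,\bar p\rangle\ge c\sqrt k,\qquad|\langle g,\theta_0\rangle|\le4,\qquad|\langle g,p_0-\theta_0\rangle|\le4\delta.$$

Let $\kappa=\min(1,\delta\sqrt M)$ and $w=(p_0+\kappa\bar p)/(2\delta)$. By convexity $w\in K$, and $\|2\delta w-\theta_0\|\le4\delta$. Write $w=a\theta_0+v$. Then $2\delta a\in[1/2,2]$, $\ 1/a\le4\delta$ and $\|v\|/a\le8\delta$. By (F1),
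$$2\delta F(a,\|v\|)\le C\sqrt{n\delta^3}\le C\sqrt{c_1}\,\delta\sqrt{n\gamma_1}.$$

Since $k\ge n\gamma_1^3$, $\ kM\ge n\gamma_1$ and $\delta\le\gamma_1$, we have $\kappa\sqrt k\ge\delta\sqrt{n\gamma_1}$. Hence
$$2\delta\langle g,v\rangle\ge c\kappa\sqrt k-20\delta\ge\delta\big(c\sqrt{n\gamma_1}-20\big).$$
The constant $c_1$ is small and $n\gamma_1\ge k$ is large, so $\langle g,v\rangle>F(a,\|v\|)$. By Lemma 4(ii), averaged over $z$, the probability that no $w\in K$ has $Aw>1$ is at most $0.02$. This contradicts (7). Hence (H) is false, and the theorem follows. ∎

## Appendix C. Proofs for Section 3.3

### C.1 Proof of Theorem 10

Put
$$\Lambda=\sqrt k+\frac{n\gamma}{\sqrt D},\qquad R=\Lambda\sqrt{\frac\gamma n}=\sqrt{\frac{k\gamma}n}+\sqrt{\frac{n\gamma^3}D}.$$
We have $k\le n\gamma^3\le n\gamma\le D/C_0$. So $\Lambda/\sqrt D$ is as small as we like. Also $\lambda\le\sqrt k$ and $R\ge k/n\ge\tau$.

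By isoperimetry, with probability $1-C/n$ the vector $g$ is within distance $2\sqrt k$ of each of the two sets in Definition 9. Then (B1) and (B2) hold for $g$ itself, with $3\sqrt k$ in place of $\sqrt k$ and $\sqrt D/2$ in place of $\sqrt D$. When applying Lemma 4, we work on this event and on $\Omega$.

Define the following quantities, which depend only on $z$:
$$H(a)=|(a\nu,F(a,0))|_p,\qquad H_0=\min_{a\ge0}H(a)=H(a_0).$$
By (F1),
$$H_0\le H(1/\gamma)\le\frac{\nu+f(\gamma,0)}\gamma\le C\sqrt{n\gamma}.\tag{12}$$
By (F6), $a_0>0$ and $\mu_0:=1/a_0\le C\gamma$.

**Step 1: the optimal norm is at most $V:=(1+C\Lambda/\sqrt D)H_0$.** Let $f_0=f(\mu_0,0)$. If $f_0=0$, then $a_0\theta$ is feasible and has norm $H_0$. So assume $f_0>0$. By (F3), there is $B=Cn\gamma$ such that
$$f(\mu_0,r)^2\le(f_0+\lambda r)^2+Br^2\quad\text{for }r\le\gamma.$$

Take $e$ from (B2) and let $\omega=\langle g,e\rangle\ge\sqrt D/2$. Set
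$$r_0=\frac{f_0}{\omega-\lambda-B/\omega}.$$
The denominator is at least $\sqrt D/4$. With (F1), this gives $r_0\le4f_0/\sqrt D\le\gamma$. Since $B<\omega^2$,
$$f(\mu_0,r_0)^2\le r_0^2\big[(\omega-B/\omega)^2+B\big]<r_0^2\omega^2.$$
So the point $w=a_0(\theta+r_0e)$ satisfies $\langle g,v\rangle>F(a_0,\|v\|)$.

Next, $r_0\omega=f_0+r_0(\lambda+B/\omega)$ and $a_0r_0\le4H_0/\sqrt D$. By (B2),
$$N(w)\le H_0+a_0r_0\big(\lambda+B/\omega+3\sqrt k\big)\le V.$$
Apply Lemma 4(ii) with $K=\{N\le V\}$. With probability $1-C/n$, the data are separable and the optimal norm is at most $V$.

**Step 2: every feasible point of nearly optimal norm has small error.** Write $(1+1/n)V=(1+\eta)H_0$, where $\eta\le C\Lambda/\sqrt D+1/n\le1$. By Lemma 4(i), it suffices to show the following. If $w=a\theta+v$ satisfies $N(w)\le(1+\eta)H_0$ and $\langle g,v\rangle_+\ge F(a,t)$, where $t=\|v\|$, then $a>0$ and $t/a\le CR$.

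For such a $w$, (B1) gives
$$|(a\nu,F(a,t))|_p\le(1+\eta)H_0+3\sqrt k\,t.\tag{13}$$
By (12) and (F6), $a>0$, and $\mu=1/a$ and $r=t/a$ satisfy $b:=\mu+\sigma+r\le C\gamma\le1$. We may assume $r\ge R$. Then $b\ge k/n\ge\tau$.

We first bound $\nu$. Use $H_0\le H(a/4)$ in (13) and divide by $a$:
$$\nu\le\tfrac12\nu+\tfrac12f(4\mu,0)+3\sqrt k\,r.$$
By (F1) and $k\le nb$, this gives $\nu\le C\sqrt{nb^3}$. Hence both
$$Q=|(\nu,f(\mu,r))|_p\quad\text{and}\quad Q_0=|(\nu,f(\mu,0))|_p$$
are at most $C\sqrt{nb^3}$.

Now use $H_0\le H(a)=aQ_0$ in (13). Since $r\ge R$,
$$Q-Q_0\le\eta Q_0+3\sqrt k\,r\le C\Lambda\sqrt{n\gamma^3/D}+C\sqrt{\gamma/n}+3\sqrt k\,r\le C\Lambda r.$$
The map $x\mapsto x^{2/p}$ is convex, so its increments are non-decreasing. Therefore
$$f(\mu,r)^2-f(\mu,0)^2\le(Q^2-Q_0^2)_+\le C\sqrt{nb^3}\,\Lambda r.$$
Combining this with (F4) and (F1) gives $cnbr^2\le C\sqrt{nb^3}\,(\Lambda+\lambda)r$. Hence $r\le C\Lambda\sqrt{b/n}\le CR$. ∎

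### C.2 Proof of Proposition 11

**(a)** Let $\nu=N_0(\theta)$. Taking $v=-\theta$ in (3) gives $\nu\le L_0/2$. By (3), homogeneity and symmetry, for all $a$, $v$ and $e$,
$$N_0(a\theta+v-e)+\sqrt d\,\|e\|\ge|a|\nu+N_0(v-e)-L_0\|v\|+(\sqrt d-L_0)\|e\|.\tag{14}$$
Choosing $e=v$ in (2) gives
$$N(a\theta+v)\le|a|\nu+\sqrt d\,\|v\|.\tag{15}$$
Together, (14) and (15) show that $N(\theta)=\nu$, and that the optimal $e$ in (2) has $\|e\|\le3\|v\|$.

With probability at least $1/4$, we have $N_0^*(g)\le1$ and $\|g\|\le\sqrt d+2$. Then $N_0(v-e)\ge|\langle g,v\rangle|-(\sqrt d+2)\|e\|$, and (14) gives
$$N(a\theta+v)\ge|a|\nu+|\langle g,v\rangle|-(4L_0+6)\|v\|.$$
This is (B1) with $p=1$.

For (B2), let $e$ be the direction of the projection of $g$ onto $\theta^\perp$. With probability at least $1/4$, $\langle g,e\rangle\ge\sqrt d-3\ge\sqrt d/2$. Now apply (15).

**(b)** Let $I$ be the support of $\theta$, and let a prime denote restriction to the complement of $I$. Let $\kappa$ be the median of $\|g'\|_q$, and put $N=\kappa\|\cdot\|_p$.

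By Markov's inequality, $\kappa\le2\sqrt q\,d^{1/q}$. Each coordinate satisfies $|g_j|\ge\sqrt q$ with probability at least $e^{-q}$. So, with probability greater than $1/2$, at least $de^{-q}/4$ coordinates of $g'$ do so. Hence $\kappa^q\ge q^{q/2}de^{-q}/4$. Also $\nu\le\kappa\sqrt s$.

With probability at least $1/4$, we have $\|g'\|_q\le\kappa$ and $\|g_I\|^2\le2s$. Then, by Hölder's inequality,
$$N(a\theta+v)\ge|(a\nu,\kappa\|v'\|_p)|_p-\kappa\sqrt s\,\|v\|\ge|(a\nu,\langle g,v\rangle)|_p-(\kappa+2)\sqrt s\,\|v\|.$$
This is (B1).

With probability at least $1/4$, we have $\|g'\|_q\ge\kappa$ and $\sum_{j\notin I}|g_j|^{2q-2}\le4d(2q)^q$. Let $e$ be the unit vector supported outside $I$ with $e_j$ proportional to $\operatorname{sign}(g_j)|g_j|^{q-1}$. Then $\langle g,e\rangle=\|g'\|_q\|e\|_p\ge\kappa\|e\|_p$. So
$$N(a\theta+te)=|(a\nu,t\kappa\|e\|_p)|_p\le|(a\nu,t\langle g,e\rangle)|_p.$$
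Moreover, $\langle g,e\rangle^2\ge\kappa^{2q}/(4d(2q)^q)\ge de^{-5q}$. This is (B2). ∎

### C.3 Proof of Lemma 12

With probability $1-C/n$, the event $\Omega$ holds and the projection of $g$ onto $\theta^\perp$ has length between $\sqrt d/2$ and $2\sqrt d$. Let $e$ be its direction.

Take $x=c\min(1,d/n)$ with $c$ small, so that $\sigma,\tau\le x$. The point $w=\theta/x+e$ has $F(1/x,1)\le C\sqrt{nx}<\langle g,e\rangle$ by (F1). Lemma 4(ii), applied to a large ball, gives separability.

The error bound is trivial if $d\ge cn$. Otherwise, any $w$ with $\langle g,v\rangle_+\ge F(a,\|v\|)$ has $F(a,\|v\|)\le2\sqrt d\,\|v\|$. By (F6), $a>0$ and $\|v\|/a\le Cd/n$. Lemma 4(i) completes the proof. ∎

### C.4 Proof of Corollary 13

We may assume $s\le n$. Proposition 11(b) gives $k=Cqe^{2q}s$ and $D=de^{-5q}$. For large $n$ we have $k\ge C_0\log n$ and $D\ge n$. If $k>cn$, the claimed bound exceeds $\pi$. Otherwise Theorem 10 applies. Since $d\ge n^2$, its first term is at most $e^{3q}\sqrt{\gamma/n}$, and the claim follows. ∎

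## Appendix D. Proof of Theorem 6

Changing $k$ or $d$ by a constant factor changes $R(k)$ by a constant factor. When $d\ge n^2$, the second term of $R(k)$ dominates, which gives the explicit form in (b).

**Lower bounds.** Suppose $T$ contains the unit spheres of $M$ mutually orthogonal subspaces of dimension $j\ge C$. Each sphere has a $1/2$-separated subset of size $e^{cj}$, which we take as centers. Near a center $\vartheta$, use the points
$$\sqrt{1-\rho^2/4}\;\vartheta+(\rho/2)\,u,\tag{16}$$
where $u$ ranges over a $1/2$-separated set of $e^{cj}$ unit vectors orthogonal to $\vartheta$ in the same subspace. So $T$ is $(cj,M)$-rich.

For low-rank matrices, use blocks of $s$ rows, so that $j=sm$ and $M=\lfloor m/s\rfloor$. For sparse vectors, use blocks of $s$ coordinates, so that $j=s$ and $M=\lfloor d/s\rfloor$. In both cases $jM\asymp d$. Theorem 8 gives the lower bounds $cR(sm)$ and $cR(s)$.

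For sparse vectors with $d\ge n^2$, take $M=\lfloor d^{1/3}\rfloor$ disjoint blocks of $\lfloor d^{2/3}\rfloor$ coordinates. Since $s\le\sqrt d$, the Gilbert–Varshamov bound gives $e^{cs\log d}$ subsets of each block, of size $\lfloor s/2\rfloor$, any two of which share at most half their elements. Take their normalized indicator vectors as centers. In (16), let $u$ range over the centers of another block. The resulting points are $s$-sparse, so $T$ is $(ck,M)$-rich. Since $ckM/n\ge(ck/n)^{1/3}$, Theorem 8 gives the lower bound $cR(k)$.

**Upper bounds.** Both choices of $N_0$ satisfy $\mathbb P(N_0^*(g)\le1)\ge1/2$. For $\ell_1$ this is a union bound. For the nuclear norm it follows from Markov's inequality and $\mathbb E\|g\|_{\rm op}\le2\sqrt m$.

To check (3), split $v=v_1+v_2$. In the sparse case, $v_2$ is the part of $v$ outside the support of $\theta$. In the low-rank case, $v_2$ is the projection of $v$ onto the matrices whose row and column spaces are orthogonal to those of $\theta$. In both cases $N_0(\theta+v_2)=N_0(\theta)+N_0(v_2)$, so
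$$N_0(\theta+v)\ge N_0(\theta)+N_0(v)-2N_0(v_1).$$
The part $v_1$ is $s$-sparse, or has rank at most $2s$, and $\|v_1\|\le\|v\|$. So (3) holds with $L_0=C\sqrt k$.

Let $k'=(4L_0+6)^2\asymp k$ and $\gamma'=\sigma+(k'/n)^{1/3}$. If $\gamma'\le cd/n$ for a small enough $c$, then $k'\le cd$, so $L_0\le\sqrt d/2$. Proposition 11(a) and Theorem 10 then give error $O(R(k))$. Otherwise, the assumption on $\sigma$ forces $(k/n)^{1/3}\gtrsim d/n$. Then $R(k)\gtrsim d/n$, and Lemma 12 gives the bound.

Finally, a solution of (1) for the norm $N'$ of Lemma 3 is optimal for $N$ up to a factor $1+1/n$. So the same bounds hold for $N'$. ∎

## Appendix E. Proof of Theorem 14

Let $t=(C_1k/n)^{1/(1+2\alpha)}$, where $C_1$ is a large constant. Then $t\ge\tau$, and $t$ is as small as we like when $C_0$ is large.

Call a vector $g$ *typical* if $\|\Pi_{\mathcal C}g\|\le2\sqrt k$ and $|\langle g,\theta\rangle|\le\sqrt k$. A standard Gaussian vector is typical with probability $1-C/n$. If $g$ is typical and $w=a\theta+v$ has $N(w)\le N(\theta)$, then
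$$\langle g,v\rangle\le3\sqrt k\,\big(\|v\|+(1-a)_+\big).\tag{17}$$
For $a\le1$, this follows from $v=(w-\theta)+(1-a)\theta$ and $w-\theta\in\mathcal C$. For $a>1$, it follows from $v/a=w/a-\theta\in\mathcal C$.

Rescale $\hat w=a\theta+v$ so that it minimizes $S$ over $\{N'\le N(\theta)\}$. Then $N(\hat w)\le N(\theta)$. Comparing with the feasible point $\theta/(1+1/n)$ gives $S(\hat w)\le(1+\alpha/n)S(\theta)$.

**Step 1: the solution keeps most of the teacher.** Let $\bar z_i=\max(z_i,t)$ and $\beta_i=\bar z_i^{-1-\alpha}$. By convexity of $x^{-\alpha}$ and $\bar z\ge z$,
$$S(\hat w)\ge\sum_i\bar z_i^{-\alpha}+\alpha\langle\beta,z-A\hat w\rangle.$$
Therefore
$$(1-a)\langle\beta,z\rangle-\langle G^\top\beta,v\rangle\le E:=\sum_i\frac{z_i^{-\alpha}-\bar z_i^{-\alpha}}{\alpha}+\frac{S(\theta)}n.\tag{18}$$
The density of $z_i$ is at most 1, so
$$\mathbb EE\le\frac{nt^{1-\alpha}}{1-\alpha}+3\le5nt^{1-\alpha},\qquad\mathbb E\|\beta\|^2\le2nt^{-1-2\alpha}=\frac{2n^2}{C_1k}.$$

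With probability at least $0.97$, all of the following hold:

- $E$ and $\|\beta\|^2$ are at most 100 times these bounds;
- $\langle\beta,z\rangle\ge\#\{i:z_i\in[1/2,1]\}\ge n/4$;
- the standard Gaussian vector $G^\top\beta/\|\beta\|$ is typical.

For large $C_1$ we then have $3\sqrt k\,\|\beta\|\le n/12$. If $a<1$, (17) and (18) give $1-a\le\frac13(\|v\|+1-a)+Ct^{1-\alpha}$. So in all cases
$$1-a\le\tfrac12\|v\|+Ct^{1-\alpha}.\tag{19}$$

**Step 2: separating vectors with this property have small error.** Let $W$ be the deterministic set of vectors that satisfy $N(w)\le N(\theta)$ and (19). If $w\in W$ has $\|v\|\le t$, then $a\ge1/2$ and its error is at most $2t$.

If $w\in W$ has $\|v\|\ge t$ and $g$ is typical, then (17) and (19) give
$$\langle g,v\rangle\le C\sqrt k\,t^{-\alpha}\|v\|\le C\sqrt{nt}\,\|v\|.$$
This inequality is unchanged when $w$ is multiplied by a positive number. On $\Omega$, (F6) therefore shows that any positive multiple of such a $w$ with $\langle g,v\rangle_+\ge F(a,\|v\|)$ has error at most $Ct$.

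By Lemma 4(i), with probability $1-C/n$, every positive multiple $w'$ of a point of $W$ with $Aw'\ge1$ has error at most $Ct$. By Step 1, $\hat w\in W$. Since $A\hat w>0$, some positive multiple of $\hat w$ satisfies $Aw'\ge1$. Hence $\angle(\hat w,\theta)\le Ct$ with probability at least $9/10$.

Finally, $(k/n)^{1/(1+2\alpha)}\le n^{2\alpha}k/n$, which equals $e^2k/n$ when $\alpha=1/\log n$. ∎
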